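\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\size}{size}

\title{Global Control Fields for Solution Operators of Fully Nonlinear PDEs:\\ Optimal Rates and Polynomial Size in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
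Gaby and Ye approximate the solution operator of a semilinear PDE by an autonomous ODE for the parameters of a network. Their $H^1$ estimate lasts only until the parameters leave a bounded set, its growth rate depends on the networks, and it gives no bound on their size. We remove these three limitations and extend the estimate to fully nonlinear, degenerate parabolic equations. For solutions in a ball of $W^{s,\infty}$, we construct a control field on $O(\eps^{-d/(s-1)})$ parameters, which is the optimal number. The estimate holds at all times and from every initial parameter, with any growth rate above the stability constant of the PDE. For solutions in a spectral Barron ball, we construct a model and a control field of size polynomial in $d$ and $1/\eps$, again with no exit time.
\end{abstract}

\section{Introduction}

Many applications require one evolution equation $\partial_tu=F[u]$ to be solved from a large number of initial values. It then pays to approximate the solution operator once. Gaby, Ye and Zhou \cite{GYZ} and Gaby and Ye \cite{GY} do this with a model $u_\theta$, $\theta\in\R^m$, and a neural control field $V_\xi$. The initial value determines $\theta(0)$, and the parameters then follow
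\begin{equation}\label{eq:ode}
\dot\theta(t)=V_\xi(\theta(t)).
\end{equation}

The main theorem of \cite{GY}, Theorem 2 there, treats $F[u]=\frac12\sigma^2(x)\Delta u+f(x,u,\nabla u)$ and compactly supported solutions $u^*$ in a ball of $W^{2,\infty}$. It provides a field and a bounded set $\Theta$ with
\begin{equation}\label{eq:GY}
\|u_{\theta(t)}-u^*(t)\|_{H^1}\le\sqrt2(\eps_0+2\eps t)e^{4Ct}\qquad\text{as long as }\theta(t)\in\bar\Theta,
\end{equation}
where $\eps_0\ge\eps$ bounds the initial error. The exit time is not bounded from below, and $C$ depends on the networks and hence on $\eps$. So \eqref{eq:GY} does not give convergence on a fixed time interval. Nor does it say how large the networks are, which is the central question in high dimensions.

We use the fact that the balls containing the solutions are convex. A force that pushes the model back into such a ball also moves it closer to every solution. The trajectory can therefore be confined at no cost in the energy estimate. Our contributions are as follows.
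\begin{enumerate}
\item We prove an $H^1$ estimate with no exit time, valid for every $\theta(0)\in\R^m$ (Theorem \ref{thm:sob}). Its growth rate is independent of the networks, and it is uniform in time for strictly dissipative equations. It covers solutions in $W^{s,\infty}$ of semilinear equations for $s\ge2$, quasilinear equations for $s\ge3$, and fully nonlinear equations for $s\ge4$. The diffusion may vanish, and $F$ need not be convex.
\item We obtain $m=O(\eps^{-d/(s-1)})$, which is optimal whenever $\theta(0)$ depends continuously on the data. For analytic $F$, the size of $V_\xi$ is linear in $m$ up to logarithms.
\item For solutions in a spectral Barron ball, we show that the control-based method overcomes the curse of dimensionality, also for fully nonlinear degenerate equations (Theorem \ref{thm:bar}).
\end{enumerate}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:method} describes the two fields. Section \ref{sec:theory} proves the main theorems, with supporting estimates deferred to the appendices. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} discusses what remains open.

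\section{Related Work}\label{sec:related}

\paragraph{Evolving the parameters of a network}
Parameter evolution for a single initial value is studied in \cite{DZ,BPV}. The error bounds in \cite{ZCVP,FLLN} are expressed through the defect along the computed trajectory. The works \cite{GYZ,GY} use one field for all initial values and are the closest to ours. For a fixed finite-dimensional ODE, \cite{FM} rules out an exit on a finite horizon by a continuity argument.

\paragraph{Size bounds for solution operators}
Neural operators can emulate spectral schemes \cite{KLM}. For semilinear parabolic equations, Schaeffer \cite{Sch} obtains parameter counts with the same type of spatial exponent as ours, as well as lower bounds and, for gradient-free nonlinearities, one-sided growth rates. His proofs rely on the smoothing of an analytic semigroup. Blessing, Schmocker and Sgarabottolo \cite{BSS} treat convex monotone semigroups and obtain rates for envelope semigroups.

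\paragraph{High dimensions}
Networks of polynomial size approximate individual solutions of semilinear heat equations \cite{NN}. Barron regularity and approximation of solutions of Hamilton--Jacobi--Bellman equations are studied in \cite{JW}. Sparse Fourier transforms are applied to linear elliptic equations in \cite{GI}, and time stepping with thresholded Fourier coefficients was proposed in \cite{SOCH}. Sampling recovery in subsets of the Wiener algebra is tractable \cite{Kr}.

\paragraph{Differences from earlier results, and borrowed tools}
Our theorems need neither parabolic smoothing nor convexity of $F$, and each uses one autonomous field for all data and all times. Several ingredients are classical. Projected dynamics are standard in optimization \cite{XW}. Smooth Fourier truncations and commutator estimates are used in \cite{BT,CET}. Our encoder samples Korobov point sets, as in \cite{Di}, and exploits aliasing on several lattices, as in \cite{KV}. We also use the coefficient search of \cite{KM}, the derandomization of \cite{Ad}, and shifted quantizers in the spirit of \cite{LSYZ}.

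\section{Proposed Method}\label{sec:method}

\subsection{Problem setting}

Let $\T^d=(\R/2\pi\Z)^d$ and $Q=[0,2\pi]^d$ carry normalized Lebesgue measure, with inner product $\ip{\cdot,\cdot}$. We write $Ju=(u,\nabla u,\nabla^2u)$, denote its values by $z=(u,p,M)$, and consider
\begin{equation}\label{eq:pde}
\partial_tu=F[u]:=F(x,Ju)\qquad\text{on }\T^d\times[0,T].
\end{equation}
A \emph{solution} is a Lipschitz function, bounded in $W^{2,\infty}$ in space, that satisfies \eqref{eq:pde} almost everywhere. The horizon $T$ is arbitrary, and our fields do not depend on it. Remark \ref{rem:compare} treats compactly supported solutions.

With $\cas=\cos+\sin$, the functions $\phi_k(x)=\cas(k\cdot x)$, $k\in\Z^d$, form a real orthonormal basis. Put $g_k=\ip{g,\phi_k}$, $\ip k=(1+|k|^2)^{1/2}$ and $\|g\|_{H^r}^2=\sum\ip k^{2r}g_k^2$. Let $\Tcal_n$ be the span of the $\phi_k$ with $|k|_\infty\le n$. The \emph{size} of a network is its number of nonzero weights and biases. ReLU networks are globally Lipschitz, so for them \eqref{eq:ode} has unique global solutions.

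\begin{definition}[Sobolev and Barron balls]
We set
\[
SB(L,s)=\Big\{g:\max_{|\alpha|\le s}\|\partial^\alpha g\|_\infty\le L\Big\},\qquad BB(L)=\Big\{g:\sum_k\ip k^4|g_k|\le L\Big\}.
\]
\end{definition}

\subsection{A control field with a convex barrier}\label{sec:barrier}

Fix an even $\varphi\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-\frac12,\frac12]^d$. Let $P_n$ be the Fourier multiplier $\varphi(k/n)$, so that $P_ng(x)=\int_{\R^d}K(y)g(x-y/n)\,dy$ for a Schwartz function $K$. It maps into $\Tcal_n$ and is the identity on $\Tcal_{n/2}$. The moments of $K$ of positive order vanish, so
\begin{equation}\label{eq:jackson}
\|g-P_ng\|_\infty\le C_ln^{-l}\max_{|\alpha|=l}\|\partial^\alpha g\|_\infty\qquad(l\ge0).
\end{equation}
Set $R=2\|K\|_{L^1}L$ and $L_1=2^{d+1}R$. Then $P_n$ maps $SB(L,s)$ into $SB(R/2,s)$.

Let $Z_1$ be the set of $z$ whose entries are bounded by $L_1$. Let $W_F(\delta)$ be the least integer such that, for each $x$, a ReLU network of at most that size approximates $F(x,\cdot)$ within $\delta$ on $Z_1$. It is polynomial in $1/\delta$ for locally Lipschitz $F$ \cite{Ya}, and polylogarithmic for real analytic $F$ \cite{OSZ}.

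Let $N\ge8$ be a power of two and $m=(2N+1)^d$. Let $X\subset\T^d$ be the uniform grid with $8N$ points per direction, and $\ip{g,h}_X$ the mean of $gh$ over $X$. For each $x\in X$, choose a network $\tilde F(x,\cdot)$ as above with $\delta=N^{-s}$, and clip its output at $\pm\max_{\T^d\times Z_1}|F|$. Define
\begin{gather*}
u_\theta=\sum_{|k|_\infty\le N}\ip k^{-1}\theta_k\phi_k,\qquad G(\theta)_k=\ip k\,\ip{\tilde F[u_\theta],\phi_k}_X,\\
\Phi(\theta)=\frac12\sum_{|\alpha|\le s}\sum_{x\in X}\big(|\partial^\alpha u_\theta(x)|-R\big)_+^2 .
\end{gather*}
The model is a shallow cosine network with $\|u_\theta\|_{H^1}=|\theta|$. The barrier $\Phi$ is convex and $C^1$. The field and the parameter set are
\begin{equation}\label{eq:field1}
V_\xi=G-\lambda\nabla\Phi,\qquad\lambda=C_*N,\qquad\Theta=\{\Phi\le R^2/2\},
\end{equation}
where $C_*$ is a large constant.

\subsection{A control field with moving frequencies}\label{sec:moving}

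In high dimensions the frequencies must depend on $\theta$; see Remark \ref{rem:linear}. Let $q$ be a prime. For $r,j\in\{0,\dots,q-1\}$, define the \emph{bucket}
\[
I_{rj}=\{k\in\Z^d:\ k_1+k_2r+\dots+k_dr^{d-1}\equiv j\pmod q\}.
\]
With $x_{rl}=\frac{2\pi l}q(1,r,\dots,r^{d-1})$, we encode $g\in BB(L)$ by
\begin{equation}\label{eq:encoder}
(Eg)_{rj}=\sum_{k\in I_{rj}}g_k\,(1,k)=\frac1q\sum_{l=0}^{q-1}\Big(g(x_{rl})\cas\tfrac{2\pi lj}q,\ \nabla g(x_{rl})\cas\tfrac{-2\pi lj}q\Big)\in\R^{1+d}.
\end{equation}
The equality follows from $\cas'(t)=\cas(-t)$ and $\cas t\,\cas t'=\cos(t-t')+\sin(t+t')$. Thus $Eg\in\R^m$ with $m=q^2(d+1)$.

If one frequency dominates a bucket, it is close to the ratio of the two components of $(Eg)_{rj}$. This suggests the model
\begin{equation}\label{eq:model2}
u_\theta=\frac1q\sum_{r,j}\psi(\theta_{rj}),\qquad\psi(y,\zeta)(x)=y\,\chi(y/\kappa)\cas(\zeta\cdot x/y),\quad x\in Q.
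\end{equation}
Here $0<\kappa\le1$, and $\chi:\R\to[0,1]$ is a fixed $C^1$ piecewise cubic with rational coefficients, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. We set $\psi=0$ for $|y|\le\kappa$. The model is $C^1$ in $\theta$, and for each $\theta$ it is a shallow cosine network.

Let $\Pi$ be the $L^2$ projection onto the closed convex set $BB(L)$. The field is
\begin{equation}\label{eq:field2}
V_\xi(\theta)=(\Ncal(\theta)-\theta)/\tau,
\end{equation}
where the network $\Ncal$ encodes an approximation of $\Pi(u_\theta+\tau F[u_\theta])$. Proposition \ref{prop:net} makes this precise.

\section{Theoretical Advances}\label{sec:theory}

\subsection{Optimal rates on Sobolev balls}

\begin{assumption}\label{as:sob}
Let $s\ge2$ be an integer, $F\in C^{s-1,1}_{\rm loc}$, and $a:=\partial_MF\succeq0$. If $s=2$, then $F=a(x):M+f(x,u,p)$. If $s=3$, then $F=a(x,u,p):M+f(x,u,p)$. For $s\ge4$ no structure is imposed.
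\end{assumption}

This assumption is in force throughout this subsection and Appendices \ref{app:A} and \ref{app:B}. The constants $c,C>0$ depend only on $d,s,L,F$ and the number $\gamma$ in Theorem \ref{thm:sob}. We first record that the barrier confines the trajectories.

\begin{proposition}\label{prop:conf}
The construction \eqref{eq:field1} has the following properties.
\begin{enumerate}
\item[(i)] $\Theta$ is compact and convex, and $u_\theta\in SB(L_1,s)$ on $\Theta$. Outside $\Theta$ we have $(1+|\theta|)^2\le C\Phi(\theta)$. Everywhere $|G|\le CN$.
\item[(ii)] If $C_*\ge C$, every trajectory enters $\Theta$ in finite time, and no trajectory leaves $\Theta$.
\item[(iii)] $V_\xi$ is a ReLU network of size at most $Cm(\log m+W_F(N^{-s}))$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:A}. Next we need stability and consistency. A direct bound on the consistency error in $H^1$ is $O(N^{3-s})$. The following result recovers two powers of $N$, even where the diffusion vanishes.

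\begin{proposition}\label{prop:cons}
Let $v,w\in SB(L_1,s)$ be smooth, and set
\[
e=w-v,\qquad A=\int_0^1a[v+re]\,dr,\qquad D^2=\sum_{l=1}^d\|\partial_lA:\nabla^2e\|_2^2 .
\]
\begin{enumerate}
\item[(i)] $\ip{F[w]-F[v],(1-\Delta)e}\le C\|e\|_{H^1}^2-cD^2$.
\item[(ii)] If $w\in\Tcal_N$ and $v=P_Nu$ with $u\in SB(L,s)$, then
\[
\big|\ip{\tilde F[w],(1-\Delta)e}_X-\ip{F[w],(1-\Delta)e}\big|+\big|\ip{F[v]-P_NF[u],(1-\Delta)e}\big|\le CN^{1-s}(\|e\|_{H^1}+D).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:B}. By (i), the \emph{stability constant}
\[
\omega=\sup\Big\{\frac{\ip{F[w]-F[v],(1-\Delta)(w-v)}}{\|w-v\|_{H^1}^2}:\ v\ne w\text{ smooth and in }SB(L_1,s)\Big\}
\]
is finite. It involves no network and may be negative. We can now state the main theorem.

\begin{theorem}\label{thm:sob}
Let Assumption \ref{as:sob} hold, and let $L>0$ and $\gamma>\omega$, $\gamma\ne0$. For every $\eps\in(0,1)$ there are a model $u_\theta$ and a ReLU field $V_\xi$ with
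\[
m\le C\eps^{-d/(s-1)},\qquad\size(V_\xi)\le Cm\big(\log m+W_F(c\eps^2)\big),
\]
such that the following holds. For every solution $u^*$ with values in $SB(L,s)$, every $\theta(0)\in\R^m$ and every $t\in[0,T]$,
\begin{equation}\label{eq:main}
\|u_{\theta(t)}-u^*(t)\|_{H^1}\le e^{\gamma t}\|u_{\theta(0)}-u^*(0)\|_{H^1}+\eps\max\{1,e^{\gamma t}\}.
\end{equation}
Moreover, the flow has a compact, convex, absorbing and forward invariant set $\Theta$. Each $g\in SB(L,s)$ has a parameter $\theta\in\Theta$, linear and continuous in $g$, with $\|u_\theta-g\|_{H^1}\le\eps$.
\end{theorem}

\begin{proof}
We use \eqref{eq:field1}. Put $w=u_{\theta(t)}$, $v=P_Nu^*(t)=u_{\vartheta(t)}$ and $e=w-v$. Then $\Phi(\vartheta)=0$ and $\partial_tv=P_NF[u^*]$. In particular $|\vartheta|\le C$ and $|\dot\vartheta|\le CN$. Convexity gives $\nabla\Phi(\theta)\cdot(\theta-\vartheta)\ge\Phi(\theta)\ge0$. For almost every $t$,
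\[
\frac12\frac d{dt}\|e\|_{H^1}^2+\lambda\nabla\Phi(\theta)\cdot(\theta-\vartheta)=(G(\theta)-\dot\vartheta)\cdot(\theta-\vartheta)=\ip{\tilde F[w],(1-\Delta)e}_X-\ip{P_NF[u^*],(1-\Delta)e}.
\]

Suppose first that $\theta(t)\in\Theta$. Then $w\in SB(L_1,s)$. By Proposition \ref{prop:cons}(ii), the right side is at most
\[
\mathrm I+CN^{1-s}(\|e\|_{H^1}+D),\qquad\mathrm I:=\ip{F[w]-F[v],(1-\Delta)e}.
\]
For $0<\nu<1$, a convex combination of the definition of $\omega$ and Proposition \ref{prop:cons}(i) gives
\[
\mathrm I\le\big((1-\nu)\omega+\nu C\big)\|e\|_{H^1}^2-\nu cD^2 .
\]
Fix $\nu$ so that $(1-\nu)\omega+\nu C<\gamma$. Young's inequality then yields
\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|e\|_{H^1}^2+\lambda\nabla\Phi(\theta)\cdot(\theta-\vartheta)\le\gamma\|e\|_{H^1}^2+CN^{2-2s}.
\end{equation}

Suppose next that $\theta(t)\notin\Theta$. Proposition \ref{prop:conf}(i) gives $\|e\|_{H^1}+\|e\|_{H^1}^2\le C\Phi(\theta)$. Hence, if $C_*$ is large enough,
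\[
\frac12\frac d{dt}\|e\|_{H^1}^2\le CN\|e\|_{H^1}-C_*N\Phi(\theta)\le\gamma\|e\|_{H^1}^2 .
\]

In both cases $\frac d{dt}\|e\|_{H^1}^2\le2\gamma\|e\|_{H^1}^2+CN^{2-2s}$. Since $\gamma\neq0$, Gr\"onwall's inequality gives
\[
\|e(t)\|_{H^1}\le e^{\gamma t}\|e(0)\|_{H^1}+CN^{1-s}\max\{1,e^{\gamma t}\}.
\]
By \eqref{eq:jackson}, $\|g-P_Ng\|_{H^1}\le CN^{1-s}$ on $SB(L,s)$. This proves \eqref{eq:main} with $CN^{1-s}$ in place of $\eps$, and shows that the parameter of $P_Ng$ fits $g$ to the same accuracy. Take the least admissible $N$ with $CN^{1-s}\le\eps$. Then $N\le C\eps^{-1/(s-1)}$ and $N^{-s}\ge c\eps^2$, and Proposition \ref{prop:conf} gives the remaining claims.
\end{proof}

\begin{remark}[Comparison with \eqref{eq:GY}]\label{rem:compare}
In \cite{GY}, the solutions are compactly supported in a bounded domain $\Omega$, which we scale into the interior of $Q$. The regularity of $\sigma$ is left implicit there. We take $\sigma^2\ge0$ and $f$ to be $C^{1,1}$ for $x$ in a neighborhood of $\bar\Omega$.

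By Baire's theorem, such a solution vanishes outside one compact subset of $\Omega$ during some time interval. So $f_0=f(\cdot,0,0)$ vanishes in $\Omega$ outside that set. Let $\chi_0$ be a cutoff in the neighborhood, equal to $1$ on $\bar\Omega$. The operator $\chi_0(F-f_0)+1_\Omega f_0$ satisfies Assumption \ref{as:sob} with $s=2$, and the zero extensions of the solutions solve \eqref{eq:pde}.

Theorem \ref{thm:sob}, with $\gamma>0$ and accuracy $\eps/3$, now bounds the error by $\sqrt2\eps_0e^{\gamma t}$ at all times. Here $\eps_0\ge\eps$ bounds the initial error in $H^1(\T^d)$. (The statement in \cite{GY} uses $L^2$ for the initial error, but its proof uses $H^1$.) The hypothesis $u^*(0)\in W^{4,\infty}$ made there is not needed.

Smooth activations are also possible. A sufficiently sharp softplus changes $V_\xi$ uniformly by less than $N^{1-s}$, which the proof tolerates. On the compact set $\Theta$, replacing the $\phi_k$ by accurate $\tanh$ networks changes $u_\theta$ arbitrarily little in $H^1$.
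\end{remark}

The growth rate cannot be taken below $\omega$ in general. For $F[u]=\Delta u+\omega u$, both solutions $\pm\eps_0e^{\omega t}$ start at distance $\eps_0$ from $0$. The next result shows that the order of $m$ is optimal as well. Its proof is the Borsuk--Ulam argument for nonlinear widths \cite{DHM}.

\begin{proposition}\label{prop:lower}
For every continuous $\mathcal E:SB(L,s)\to\R^m$ and every map $\mathcal R:\R^m\to H^1$,
\[
\sup_{g\in SB(L,s)}\|\mathcal R(\mathcal E(g))-g\|_{H^1}\ge c\,m^{-(s-1)/d}.
\]
\end{proposition}

\begin{proof}
Let $l$ be the least integer with $n=l^d\ge2m$. Fix a nonzero $b\in SB(L,s)\cap C_c^\infty((0,2\pi)^d)$. Let $b_1,\dots,b_n$ be translates of the single bump $l^{-s}b(lx)$ with disjoint supports. Identify $S^m$ with the real polynomials $P$ of degree at most $m$ that have a unit coefficient vector. At most $m$ of the numbers $|P(1)|,\dots,|P(n)|$ vanish. By compactness, the $(m+1)$st smallest is at least some $\delta>0$ on all of $S^m$.

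Let $c_i$ be $P(i)/\delta$ clipped to $[-1,1]$, and put $g_P=\sum c_ib_i\in SB(L,s)$. At least $n/2$ of the $c_i$ equal $\pm1$, so $\|g_P\|_{H^1}\ge cl^{1-s}$. The map $P\mapsto g_P$ is odd and continuous. By the Borsuk--Ulam theorem, $\mathcal E(g_P)=\mathcal E(-g_P)$ for some $P$. One of $\pm g_P$ then has error at least $\|g_P\|_{H^1}$.
\end{proof}

This bound applies to the initial fit for any model, linear or not. For $F[u]=\partial_1u$ it applies at every fixed time, because the solution operator is a translation.

The field of \cite{GY} is trained by minimizing a residual along trajectories. For $s\ge3$, the barrier is compatible with that objective.

\begin{proposition}\label{prop:loss}
In Theorem \ref{thm:sob}, start from $u_{\theta(0)}=P_Nu^*(0)$. Then
\[
\int_0^T\|\nabla_\theta u_{\theta(t)}\cdot V_\xi(\theta(t))-F[u_{\theta(t)}]\|_2^2\,dt\le C_TN^{4-2s}\log^dN .
\]
\end{proposition}

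\begin{proof}
The trajectory stays in $\Theta$. Put $\mu=\lambda\sum_{\alpha,x}(|\partial^\alpha w(x)|-R)_+$. Since $v\in SB(R/2,s)$, we have $\lambda\nabla\Phi\cdot(\theta-\vartheta)\ge R\mu/2$. So \eqref{eq:energy} and $e(0)=0$ give $\int_0^T\mu\le C_TN^{2-2s}$.

Now $u_G$ is the discrete Fourier projection of $\tilde F[w]$ onto $\Tcal_N$. This projection has norm $1$ in $L^2$ and Lebesgue constant $O(\log^dN)$. Moreover, $F[w]$ is bounded in $W^{s-2,\infty}$, so $\tilde F[w]-P_NF[w]=O(N^{2-s})$ on $X$. With Bernstein's inequality we get
\[
\|u_G-F[w]\|_2\le CN^{2-s},\qquad\|u_G\|_{W^{s,\infty}}\le CN^2\log^dN .
\]
Integrating $\lambda\dot\Phi=\lambda\nabla\Phi\cdot G-|\lambda\nabla\Phi|^2$ from $\Phi(\theta(0))=0$ gives $\int_0^T|\lambda\nabla\Phi|^2\le\int_0^T\mu\|u_G\|_{W^{s,\infty}}$. The residual equals $u_G-F[w]-u_{\lambda\nabla\Phi}$, and the claim follows.
\end{proof}

\subsection{Polynomial size on Barron balls}

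By Proposition \ref{prop:lower}, the exponent of $1/\eps$ must grow with $d$ on Sobolev balls. We therefore turn to $BB(L)$. Give $z$ the norm $|z|=|u|+|p|+|M|_*$, where $|\cdot|_*$ is the nuclear norm. Since $|J\phi_k|\le3\ip k^2$, we have $|Jg|\le3L$ on $BB(L)$. Put $Z=\{|z|\le4L\}$.

\begin{assumption}\label{as:bar}
Let $L,\Lambda,\beta$ be positive integers and $\omega_0\in\R$.
\begin{enumerate}
\item[(i)] On $\T^d\times Z$, the function $F$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
\item[(ii)] For each $l\ge1$, a Boolean circuit with at most $(d\Lambda2^l)^\beta$ gates evaluates $F$ within $2^{-l}$ at the points of $Q\times Z$ with coordinates in $2^{-l}\Z$.
\item[(iii)] $\ip{F[w]-F[v],w-v}\le\omega_0\|w-v\|_2^2$ for all $v,w\in BB(L)$.
\end{enumerate}
\end{assumption}

Condition (ii) asks only that $F$ can be evaluated at polynomial cost. Degenerate ellipticity gives (iii) with a constant that does not involve $d$.

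\begin{proposition}\label{prop:omega}
Let $F(x,z)=H(\rho(x),z)$, where $\rho:\T^d\to\R^n$ satisfies $\sum\ip k^2|\rho_k|\le L$. On $\{|\rho|\le2L\}\times Z$, suppose that $H$ is $C^3$ and $\partial_MH\succeq0$. Suppose also that $DH,D^2H,D^3H$ are bounded there by $\Lambda_0$, as multilinear forms in the norm $|\rho|+|z|$. Then (iii) holds with $\omega_0=25\Lambda_0L^2$.
\end{proposition}

\begin{proposition}\label{prop:net}
Let Assumption \ref{as:bar} hold, and let $1/\eta$ and $1/\tau$ be positive integers. There are $\kappa$, $q$ and a ReLU network $\Ncal$, with $1/\kappa$, $q$ and $\size(\Ncal)$ polynomial in $d,L,\Lambda,1/\eta,1/\tau$, that have the following property. Put $\delta=1/(2q^2)$ and
\[
\Theta=\{\theta:|\theta-Ew|_\infty<\delta\text{ for some }w\in BB(L)\}.
\]
There is a Borel map $\bar U:\Theta\to BB(L)$ with finitely many values such that, whenever $w\in BB(L)$ and $|\theta-Ew|_\infty<\delta$,
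\[
\|u_\theta-w\|_{H^1(Q)}\le\eta,\qquad\|\bar U(\theta)-\Pi(w+\tau F[w])\|_2\le3\Lambda\eta,\qquad|\Ncal(\theta)-E\bar U(\theta)|_\infty\le\delta/2 .
\]
\end{proposition}

Both proofs are in Appendix \ref{app:C}. The polynomials depend only on $\beta$.

\begin{theorem}\label{thm:bar}
Let Assumption \ref{as:bar} hold and $\eps\in(0,1)$. The model \eqref{eq:model2} and the ReLU field \eqref{eq:field2} can be chosen with
\[
m+\size(V_\xi)\le(2dL\Lambda/\eps)^{C_\beta},
\]
where $C_\beta$ depends only on $\beta$, such that the following holds. For every solution $u^*$ with values in $BB(L)$, the trajectory from $\theta(0)=Eu^*(0)$ never leaves the bounded set $\Theta$, and for all $t\in[0,T]$,
\[
\|u_{\theta(t)}-u^*(t)\|_{H^1(Q)}\le\eps+\eps\Big(\int_0^te^{2\omega_0r}\,dr\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
Choose $\tau$ and then $\eta\le\eps$, with polynomially bounded integer reciprocals, so that
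\begin{equation}\label{eq:choice}
\tau\Lambda^2+12L\Lambda\eta/\tau\le\eps^4/(4L^2).
\end{equation}
Apply Proposition \ref{prop:net}, which gives the size bound. Until $\theta$ first leaves $\Theta$, define
\[
w(t)=e^{-t/\tau}u^*(0)+\frac1\tau\int_0^te^{-(t-r)/\tau}\,\bar U(\theta(r))\,dr .
\]
By convexity, $w(t)\in BB(L)$. By \eqref{eq:field2}, $\theta(t)$ is given by the same formula with $Eu^*(0)$ and $\Ncal$ in place of $u^*(0)$ and $\bar U$. Hence $|\theta(t)-Ew(t)|_\infty\le\delta/2$. So $\theta(t)$ stays at distance at least $\delta/2$ from the complement of $\Theta$, and it never exits.

Put $e=w-u^*$, so that $\|e\|_2\le\|e\|_{H^2}\le2L$. We have $\tau\dot w=\bar U(\theta)-w$. Since $\Pi$ is nonexpansive and fixes $u^*$,
\begin{align*}
\tau\ip{\dot w,e}&\le\ip{\Pi(w+\tau F[w])-u^*,e}-\|e\|_2^2+6L\Lambda\eta\\
&\le\tfrac12\|e+\tau F[w]\|_2^2-\tfrac12\|e\|_2^2+6L\Lambda\eta\\
&\le\tau\ip{F[w],e}+\tfrac12\tau^2\Lambda^2+6L\Lambda\eta .
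\end{align*}
Subtract the equation for $u^*$, and use (iii) and \eqref{eq:choice}. This gives
\[
\frac d{dt}\|e\|_2^2\le2\omega_0\|e\|_2^2+\frac{\eps^4}{4L^2},\qquad e(0)=0 .
\]
Therefore $\|e\|_{H^1}^4\le\|e\|_{H^2}^2\|e\|_2^2\le\eps^4\int_0^te^{2\omega_0r}dr$. Finally, $\|u_{\theta(t)}-w(t)\|_{H^1(Q)}\le\eta\le\eps$.
\end{proof}

\begin{remark}\label{rem:linear}
No model with fixed features has this property, by an argument of Barron \cite{Ba}. The ball $BB(L)$ contains the $\binom dj$ orthogonal functions $L(1+j)^{-2}\phi_k$ with $k\in\{0,1\}^d$ and $|k|^2=j$. A subspace of dimension at most $\frac12\binom dj$ has $L^2$ distance at least $L(1+j)^{-2}/\sqrt2$ from one of them. For $j=\lfloor d/2\rfloor$, an accuracy of order $d^{-2}$ thus requires exponentially many fixed features.
\end{remark}

\section{Examples}\label{sec:examples}

The periodic versions of the heat, hyperbolic and Hamilton--Jacobi--Bellman equations tested in \cite{GY} satisfy Assumption \ref{as:sob} for every $s\ge2$. Mean curvature flow of graphs satisfies it for $s\ge3$. The fully nonlinear, nonconvex equation $\partial_tu=\tr\arctan\nabla^2u$ satisfies it for $s\ge4$. All these $F$ are analytic, so the field of Theorem \ref{thm:sob} has size $O(\eps^{-d/(s-1)})$ up to logarithms.

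For Theorem \ref{thm:bar}, consider
\[
F[u]=\Delta u-\tfrac12|\nabla u|^2\qquad\text{or}\qquad F[u]=\tr\arctan\nabla^2u .
\]
Both can be evaluated at polynomial cost and satisfy Proposition \ref{prop:omega} with $\Lambda_0$ independent of $d$. For the second, note that $\partial_MF=\operatorname{Re}(I+iM)^{-1}$.

For small data we can also verify that the solutions stay in a Barron ball. Using complex Fourier coefficients, put
\[
\|u\|_*=\sum_{k\ne0}\ip k^4\sup_{t\ge0}e^{t/2}|\hat u(k,t)|.
\]
Near $0$, the operator $F[u]-\Delta u$ is a sum over $j\ge2$ of $j$-linear terms with symbols bounded by $\prod_i|k_i|^2$. We have $\ip{k+l}^2\le2\ip k^2\ip l^2$, and $(|k|^2-\frac12)^{-1}\le4\ip k^{-2}$ for $k\ne0$. So the Duhamel integral of the $j$th term has multilinear norm at most $2^{j+2}$ for $\|\cdot\|_*$. The mean of $u$ does not enter $F$, and its time derivative is $O(e^{-t}\|u\|_*^2)$.

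The contraction principle now gives an absolute constant $c_0>0$ such that every $g\in BB(c_0)$ has a global solution in $BB(1)$. Hence the solution operators of both equations on $BB(c_0)$ are approximated within $\eps$ in $H^1$ on $[0,T]$, by a model and a field of size at most $C_T(d/\eps)^C$. Here $C$ is absolute and $C_T$ depends only on $T$.

\section{Conclusion and Future Work}\label{sec:conclusion}

Confining the parameters by convexity turns the conditional estimate \eqref{eq:GY} into a convergence theorem for fully nonlinear degenerate equations. The number of parameters is optimal on Sobolev balls and polynomial in the dimension on Barron balls.

Like the theorem of \cite{GY}, our results assert that a good field exists, under an a priori bound on the solutions. They do not show that training finds it, and the sizes do not include the cost of integrating \eqref{eq:ode}. We have not optimized the exponent in Theorem \ref{thm:bar}, and we have no analogue of Proposition \ref{prop:loss} for its field. Extensions to solutions with shocks and to general boundary conditions are left open.

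\appendix

\section{Proof of Proposition \ref{prop:conf}}\label{app:A}

(i) In one variable, Bernstein's inequality gives $\|h\|_\infty\le\max_X|h|+\frac\pi8\|h\|_\infty$ for $h\in\Tcal_N$. Applying this in each variable gives $\|h\|_\infty\le2^d\max_X|h|$.

Let $\mu=\max_{|\alpha|\le s,\,x\in X}|\partial^\alpha u_\theta(x)|$. Then $\mu\le R+\sqrt{2\Phi}$ and $|\theta|\le C\mu$. On $\Theta$ we get $\mu\le2R$, so $u_\theta\in SB(L_1,s)$, and the closed convex set $\Theta$ is bounded. Where $\Phi\ge R^2/2$ we get $(1+|\theta|)^2\le C\Phi$. The $\phi_k\in\Tcal_N$ are orthonormal on $X$ and $\tilde F$ is bounded, so Bessel's inequality gives $|G|\le CN$.

(ii) Convexity and $\Phi(0)=0$ give $|\nabla\Phi||\theta|\ge\Phi$. Where $\Phi\ge R^2/2$, it follows that $|\nabla\Phi|\ge c\sqrt\Phi$, which is bounded below. For large $C_*$ we therefore have, in that region,
\[
\dot\Phi\le CN|\nabla\Phi|-\lambda|\nabla\Phi|^2\le-\tfrac\lambda2|\nabla\Phi|^2\le-c\lambda\Phi .
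\]
This proves both absorption and invariance.

(iii) The fast Fourier transform computes $\theta\mapsto(\partial^\alpha u_\theta(x))_{x\in X}$ and its transpose by layered linear networks of size $O(m\log m)$. These are ReLU networks, because $y=y_+-(-y)_+$. Between two such transforms, $G$ applies $\tilde F(x,\cdot)$ at each grid point, and $\nabla\Phi$ applies $y\mapsto(y-R)_+-(-y-R)_+$. Padding the $O(m)$ channels to equal depth preserves the stated bound. \qed

\section{Proof of Proposition \ref{prop:cons}}\label{app:B}

Write $b=\partial_pF$ and $b_0=\partial_uF$. By Assumption \ref{as:sob}, $a$ is locally $C^{1,1}$ and involves derivatives of order at most $s-2$. The functions $b,b_0$ are locally Lipschitz and involve derivatives of order at most $s-1$. Hence
\begin{equation}\label{eq:coef}
\|a[w]\|_{W^{2,\infty}}+\|b[w]\|_{W^{1,\infty}}+\|b_0[w]\|_{W^{1,\infty}}\le C\qquad\text{for }w\in SB(L_1,s).
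\end{equation}

We use Oleinik's inequality \cite[Lemma 3.2.3]{SV}. It states that if $A\succeq0$ is a symmetric matrix field on $\R^d$ with bounded second derivatives, then
\begin{equation}\label{eq:oleinik}
(\partial_lA:S)^2\le C_d\|\nabla^2A\|_\infty\tr(SAS)\qquad\text{for all symmetric }S.
\end{equation}
It extends from $C^2$ to $W^{2,\infty}$ by mollification. We also need to know that $F$ creates few high frequencies.

\begin{lemma}\label{lem:band}
If $w\in\Tcal_n\cap SB(L_1,s)$, then $\|F[w]-P_{4n}F[w]\|_\infty\le Cn^{-s}$.
\end{lemma}

\begin{proof}
Mollifying $F$ preserves Assumption \ref{as:sob} and its local bounds, so we may take $F$ smooth. For $|\alpha|=s$, the chain rule gives
\[
\partial^\alpha F[w]=a[w]:\nabla^2\partial^\alpha w+\sum_i\alpha_i\,\partial_i(a[w]):\nabla^2\partial^{\alpha-\mathbf e_i}w+b[w]\cdot\nabla\partial^\alpha w+O(1).
\]
The last term collects the products that contain only derivatives of $w$ of order at most $s$. By Bernstein's inequality, the derivatives of orders $s+1$ and $s+2$ are $O(n)$ and $O(n^2)$.

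Replace the coefficients $a[w]$, $\partial_i(a[w])$ and $b[w]$ by their images under $P_n$. By \eqref{eq:jackson} and \eqref{eq:coef}, they change by $O(n^{-2})$, $O(n^{-1})$ and $O(n^{-1})$. So $\partial^\alpha F[w]$ is uniformly within $O(1)$ of an element of $\Tcal_{2n}$. The function $h=(I-P_{4n})F[w]$ therefore has $\|\partial^\alpha h\|_\infty\le C$. Since $P_nh=0$, \eqref{eq:jackson} gives $\|h\|_\infty\le Cn^{-s}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}(i)]
We have $F[w]-F[v]=\Lcal e$, where $\Lcal=A:\nabla^2+B\cdot\nabla+B_0$. Here $B,B_0$ are the averages of $b,b_0$ along the segment from $v$ to $w$. These coefficients obey the bounds \eqref{eq:coef}. Integration by parts gives
\begin{equation}\label{eq:ibp}
\ip{\Lcal h,h}=-\int A\nabla h\cdot\nabla h+\int\Big(\frac12\sum_{i,j}\partial_{ij}A_{ij}-\frac12\operatorname{div}B+B_0\Big)h^2 .
\end{equation}
Also $\partial_l\Lcal e=\Lcal\partial_le+\partial_lA:\nabla^2e+\partial_lB\cdot\nabla e+(\partial_lB_0)e$. Apply \eqref{eq:ibp} to $e$ and to each $\partial_le$ to get
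\[
\ip{\Lcal e,(1-\Delta)e}\le-\int\tr(\nabla^2e\,A\,\nabla^2e)+D\|\nabla e\|_2+C\|e\|_{H^1}^2 .
\]
By \eqref{eq:oleinik}, the integral is at least $cD^2$. Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}(ii)]
Since $e\in\Tcal_N$, we have $\|e\|_{H^2}\le CN\|e\|_{H^1}$. So any uniform error $O(N^{-s})$, paired with $(1-\Delta)e$ on $X$ or on $\T^d$, contributes at most $CN^{1-s}\|e\|_{H^1}$.

\emph{Step 1: quadrature.} By Lemma \ref{lem:band}, we may replace both $\tilde F[w]$ and $F[w]$ by $P_{4N}F[w]$. Its product with $(1-\Delta)e$ lies in $\Tcal_{5N}$, where the quadrature is exact. This bounds the first term.

\emph{Step 2: linearization.} Put $\bar u=P_{N/8}u$ and $\tilde u=u-\bar u$, so that $v=\bar u+P_N\tilde u$. For $h=\tilde u$ and for $h=P_N\tilde u$,
\begin{equation}\label{eq:tail}
\|h\|_{W^{i,\infty}}\le CN^{i-s}\qquad(0\le i\le s).
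\end{equation}
Let $\bar\Lcal$ be the linearization of $F$ at $\bar u$, with principal coefficient $\bar A=a[\bar u]$. By the structure in Assumption \ref{as:sob},
\[
|F[\bar u+h]-F[\bar u]-\bar\Lcal h|\le C\begin{cases}\|h\|_{W^{1,\infty}}^2,&s=2,\\ \|h\|_{W^{1,\infty}}\|h\|_{W^{2,\infty}},&s=3,\\ \|h\|_{W^{2,\infty}}^2,&s\ge4.\end{cases}
\]
In each case this is $O(N^{-s})$. Lemma \ref{lem:band} with $n=N/8$ gives $(I-P_N)F[\bar u]=O(N^{-s})$. Hence
\[
F[v]-P_NF[u]=\bar\Lcal P_N\tilde u-P_N\bar\Lcal\tilde u+O(N^{-s}).
\]

\emph{Step 3: the commutator.} For functions $g$ and $h$,
\[
\big(gP_Nh-P_N(gh)\big)(x)=\int K(y)\big(g(x)-g(x-y/N)\big)h(x-y/N)\,dy .
\]
By \eqref{eq:coef} and \eqref{eq:tail}, the lower-order terms of $\bar\Lcal$ contribute $O(N^{-s})$. Expanding $\bar A$ to first order gives
\[
F[v]-P_NF[u]=\sum_l\partial_l\bar A:\nabla^2\zeta^l+O(N^{-s}),\qquad\zeta^l(x)=\frac1N\int y_lK(y)\,\tilde u(x-y/N)\,dy .
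\]
The $\zeta^l$ are smooth, and $\|\nabla^2\zeta^l\|_\infty\le CN^{1-s}$. This bounds the pairing of the sum with $e$.

For the pairing with $\Delta e$ we use the following identity, in which subscripts denote derivatives:
\[
\zeta_{ij}e_{kk}-\zeta_{kk}e_{ij}=\partial_k(\zeta_{ij}e_k)-\partial_i(\zeta_{jk}e_k)+\partial_k(\zeta_{jk}e_i)-\partial_j(\zeta_{kk}e_i).
\]
Take $\zeta=\zeta^l$, multiply by the $(i,j)$ entry of the Lipschitz matrix $\partial_l\bar A$, sum over $i,j,k$, and integrate by parts. We obtain
\[
\ip{\partial_l\bar A:\nabla^2\zeta^l,\Delta e}=\ip{\partial_l\bar A:\nabla^2e,\Delta\zeta^l}+O(N^{1-s}\|\nabla e\|_2).
\]
It remains to show that $\|\partial_l\bar A:\nabla^2e\|_{L^1}\le D+C\|e\|_{H^1}$.

\emph{Step 4: replacing $\bar A$ by $A$.} If $s=2$, then $\bar A=A$ and we are done. Otherwise let $j=\min\{s-2,2\}$, so that $a$ involves derivatives of order at most $j$. We have $v+re-\bar u=P_N\tilde u+re$, and $a$ is locally $C^{1,1}$. So \eqref{eq:tail} gives $\|\nabla(A-\bar A)\|_2\le C(N^{-1}+\|e\|_{H^{j+1}})$. By interpolation, $\|e\|_{H^{j+1}}\|e\|_{H^2}\le\|e\|_{H^1}\|e\|_{H^{j+2}}$. Since $j+2\le s$, we also have $\|e\|_{H^{j+2}}\le C$. Therefore
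\[
\|\partial_l(A-\bar A):\nabla^2e\|_{L^1}\le C(N^{-1}+\|e\|_{H^{j+1}})\|e\|_{H^2}\le C\|e\|_{H^1}.\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:omega} and \ref{prop:net}}\label{app:C}

\begin{proof}[Proof of Proposition \ref{prop:omega}]
By \eqref{eq:ibp} and the convexity of $BB(L)$, it suffices to bound $\frac12\sum\partial_{ij}a_{ij}[w]-\frac12\operatorname{div}b[w]+b_0[w]$ for $w\in BB(L)$.

Write $Y=(\rho,Jw)=\sum_kY_k(k\cdot x)$. Each $Y_k$ is a function of one variable. It is bounded, together with its derivatives, by $y_k=3(|\rho_k|+\ip k^2|w_k|)$, and $\sum\ip k^2y_k\le6L$. Regard $k$ as a direction in the variable $p$, and $k\odot l=\frac12(kl^\top+lk^\top)$ as a direction in $M$. Then
\begin{align*}
\operatorname{div}b[w]&=\sum_kD^2H(Y)[k,Y_k'],\\
\sum_{i,j}\partial_{ij}a_{ij}[w]&=\sum_kD^2H(Y)[k\odot k,Y_k'']+\sum_{k,l}D^3H(Y)[k\odot l,Y_k',Y_l'].
\end{align*}
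Since $|k\odot l|_*\le|k||l|$, the quantity to be bounded is at most $\Lambda_0(1+6L+18L^2)\le25\Lambda_0L^2$.
\end{proof}

For Proposition \ref{prop:net}, we first show that the model inverts the encoder stably.

\begin{lemma}\label{lem:decode}
There are an integer $1/\kappa$ and a prime $q$, both polynomial in $d,L,1/\eta$, such that the following holds. If $g\in BB(L)$ and $|\theta-Eg|_\infty\le q^{-2}$, then
\[
\sup_Q|Ju_\theta|\le3L+\tfrac12,\qquad\big\|\,|J(u_\theta-g)|\,\big\|_2\le\eta .
\]
\end{lemma}

\begin{proof}
Put $\mathbf g_k=g_k(1,k)$ and $g^\kappa=\sum_k\psi(\mathbf g_k)=\sum_kg_k\chi(g_k/\kappa)\phi_k\in BB(L)$. Then
\[
\|g-g^\kappa\|_{H^2}^2\le\sum_{|g_k|\le2\kappa}\ip k^4g_k^2\le2\kappa L .
\]
Hence $\|\,|J(g-g^\kappa)|\,\|_2\le3\sqrt{2d\kappa L}$. Choose $\kappa$ to make this at most $\eta/2$. It now suffices to prove $\|u_\theta-g^\kappa\|_J\le\eta/2$, where $\|h\|_J=\sup_Q|Jh|$.

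On the ball of radius $2L$, the map $\psi$ is Lipschitz for $\|\cdot\|_J$, with a constant $\ell\ge1$ polynomial in $d,L,1/\kappa$. This follows by differentiating \eqref{eq:model2}, since $|y|\ge\kappa$ on the support of $\psi$ and $|x|\le2\pi\sqrt d$.

Let $\mu_{rj}=\sum_{k\in I_{rj}}|\mathbf g_k|$, and let $\nu_{rj}$ be the same sum without its largest term. Then
\[
\mu_{rj}\nu_{rj}\le\sum_{k,l\in I_{rj},\ k\ne l}|\mathbf g_k||\mathbf g_l| .
\]
Two distinct frequencies with $|k|,|l|<q/2$ share a bucket for at most $d-1$ values of $r$. Indeed, these values are roots of a nonzero polynomial of degree less than $d$ modulo $q$. Moreover, $\sum_k|\mathbf g_k|\le L$ and $\sum_{|k|\ge q/2}|\mathbf g_k|\le2L/q$. Hence
\begin{equation}\label{eq:collide}
\frac1q\sum_{r,j}\mu_{rj}\nu_{rj}\le\frac{(d-1)L^2+4L^2}q\le\frac{4dL^2}q .
\end{equation}

We claim that for each bucket,
\[
\Big\|\psi((Eg)_{rj})-\sum_{k\in I_{rj}}\psi(\mathbf g_k)\Big\|_J\le2\ell\mu_{rj}\nu_{rj}/\kappa .
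\]
If $\mu_{rj}\le\kappa$, all terms on the left vanish. Otherwise, compare both expressions with the value of $\psi$ at the largest $\mathbf g_k$ in the bucket. This gives the bound $2\ell\nu_{rj}$, and the claim follows.

For each $r$, the buckets partition $\Z^d$. So \eqref{eq:collide} gives $\|u_{Eg}-g^\kappa\|_J\le8\ell dL^2/(\kappa q)$. If $q>d$, then $|\theta_{rj}|\le2L$ and $\|u_\theta-u_{Eg}\|_J\le\ell\sqrt{d+1}/q$. The least prime $q\ge20\ell dL^2/(\kappa\eta)$ therefore works.
\end{proof}

Fix these $\kappa$ and $q$. Call a point of $\delta\Z^m$ \emph{admissible} if it is within $2\delta=q^{-2}$ of $E(BB(L))$ in the maximum norm. Admissible points lie in $[-2L,2L]^m$, so the logarithm of their number is polynomially bounded.

\begin{lemma}\label{lem:circuit}
There is a Boolean circuit of polynomial size with the following property. Given the binary digits of $\theta/\delta$ for an admissible $\theta$, it outputs $EU(\theta)$ within $\delta/4$ in each coordinate, for some $U(\theta)\in BB(L)$ with
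\[
\|U(\theta)-\Pi(u_\theta+\tau F[u_\theta])\|_2\le\eta .
\]
\end{lemma}

\begin{proof}
Put $h=u_\theta+\tau F[u_\theta]$. By Lemma \ref{lem:decode}, $Ju_\theta$ stays at distance at least $\frac12$ from the complement of $Z$. So $|h|\le B:=4L+\Lambda$, and $h$ has a polynomial Lipschitz constant on $Q$. By Assumption \ref{as:bar}(ii), $h$ can be evaluated to any inverse polynomial accuracy at polynomial cost.

\emph{Step 1: only large coefficients matter.} For every $h'\in L^2$, the projection satisfies
\[
\|\Pi h-\Pi h'\|_2^2\le\ip{h-h',\Pi h-\Pi h'}\le2L\sup_k\ip k^{-4}|h_k-h'_k| .
\]
Put $\alpha=\eta^2/(2L)$ and $n=\lceil B/\alpha\rceil$. We shall find $h'\in\Tcal_n$, with polynomially many nonzero dyadic coefficients, such that $|h_k-h_k'|\le\alpha$ for $|k|_\infty\le n$. Since $|h_k|\le B$ for the remaining $k$, the function $U=\Pi h'$ then has the required accuracy.

Its coefficients are $\operatorname{sgn}(h_k')(|h_k'|-\nu\ip k^4)_+$, with the least $\nu\ge0$ for which $U\in BB(L)$. This rational $\nu$ is found by sorting and solving one linear equation. Then $EU$ is computed from the first expression in \eqref{eq:encoder}.

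\emph{Step 2: finding them.} We follow \cite{KM}. For a prefix $k'\in\Z^i$, Parseval's identity gives
\[
S(k'):=\sum_{k''\in\Z^{d-i}}|\hat h(k',k'')|^2=\mathbb E\big[h(x,y)\,h(x',y)\cos(k'\cdot(x-x'))\big],
\]
where $x,x'\in[0,2\pi]^i$ and $y\in[0,2\pi]^{d-i}$ are independent and uniform. Start from the empty prefix. For $i=1,\dots,d$, extend each retained prefix by every integer in $[-n,n]$. Estimate $S$ within $\alpha^2/8$ by a sample mean, and retain the prefix if the estimate is at least $3\alpha^2/8$.

Suppose all estimates are accurate. Each retained prefix has $S\ge\alpha^2/4$, so there are at most $4B^2/\alpha^2$ per level. We abort if there are more. If $|h_k|>\alpha$ and $|k|_\infty\le n$, then $|\hat h(k)|^2>\alpha^2/2$, so every prefix of $k$ is retained. Estimate $h_k$ within $\alpha$ for the retained $k$, and set the other coefficients of $h'$ to zero.

\emph{Step 3: removing the randomness.} All integrands have polynomial bounds and Lipschitz constants. Sampling from a fine dyadic grid and rounding the values therefore costs at most half of each tolerance. By Hoeffding's inequality, polynomially many samples make the total failure probability smaller than the reciprocal of the number of admissible points. Some choice of the random bits thus succeeds at all of them. Fixing that choice, as in \cite{Ad}, gives the circuit.
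\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Let $n_0=8Lm/\delta$. For $\theta\in\Theta$ and $0\le i<n_0$, put $\theta^i=\delta\lfloor\theta/\delta+i/n_0\rfloor$ coordinatewise. If $w\in BB(L)$ and $|\theta-Ew|_\infty<\delta$, then $|\theta^i-Ew|_\infty\le2\delta$, so $\theta^i$ is admissible. Define
\[
\bar U(\theta)=\frac1{n_0}\sum_iU(\theta^i)\in BB(L).
\]
This map is Borel and has finitely many values. The first estimate of the proposition is contained in Lemma \ref{lem:decode}. For the second, both lemmas and the nonexpansiveness of $\Pi$ give
\[
\|U(\theta^i)-\Pi(w+\tau F[w])\|_2\le\eta+\|u_{\theta^i}-w\|_2+\tau\|F[u_{\theta^i}]-F[w]\|_2\le3\Lambda\eta ,
\]
and we average over $i$.

It remains to build $\Ncal$. On the relevant range, each binary digit of $\lfloor y\rfloor$, including the sign bit, is a step function with $O(L/\delta)$ jumps. Replace it by a continuous piecewise linear function that agrees with it outside the intervals $(l-1/n_0,l)$, $l\in\Z$. This is a ReLU network of size $O(L/\delta)$. On binary inputs, NOT and AND are computed exactly by $1-y$ and $(y+y'-1)_+$.

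For each $i$, feed the resulting digits of $\theta/\delta+i/n_0$ into a copy of the circuit of Lemma \ref{lem:circuit}, and clip the outputs to $[-L,L]$. Clipping does not increase the error, because $|EU|_\infty\le L$. Let $\Ncal$ be the average of the $n_0$ copies. Its size is polynomial.

For each coordinate of $\theta$, at most one shift falls into an exceptional interval. So all but at most $m$ copies receive the exact digits of $\theta^i/\delta$. Hence
\[
|\Ncal(\theta)-E\bar U(\theta)|_\infty\le\frac\delta4+\frac{2Lm}{n_0}=\frac\delta2 .\qedhere
\]
\end{proof}

\end{document}
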